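# Learning Higher-Order Structure of Generative Models from Logarithmically Many Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision combines $n$ noisy labeling functions through a generative model whose dependency structure must be found without true labels. Bach, He, Ratner and Ré (2017) bounded the data needed for this task under a curvature condition. Their bound is $O(n\log n)$ for pairwise correlations and grows to $O(n^k\log n)$ for dependencies that tie $k$ labeling functions to the label. We show that $O(\log n)$ samples suffice for every fixed $k$. Our main result needs no curvature condition. It assumes bounded total weight at each labeling function and three named, better-than-random labeling functions that share no dependency with one another. A polynomial-time algorithm then recovers the dependency graph and all maximal dependencies from $O(\kappa^{-2}\log(n/\delta))$ samples, where $\kappa$ is the smallest nonzero weight and $\delta$ is the failure probability. This rate is optimal even with labels, and three anchors cannot be reduced to two. We also show that, under the original curvature condition, the polynomial dependence on $n$ can be removed with no anchors or weight bound.

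## 1 Introduction

Training sets are often labeled by heuristics, because expert annotation is costly. Data programming (Ratner et al., 2016) treats the outputs of these heuristics as observed variables in a factor graph and the true label as a latent one. Heuristics that share errors must be joined by factors, or their agreement will be mistaken for accuracy. The factors therefore have to be selected from unlabeled data.

Bach et al. (2017) gave a recovery guarantee for this problem. Its sample size is linear in the number $d$ of candidate dependencies that touch a given labeling function or the label. With higher-order dependencies, $d$ can be the total number of candidates, and they asked whether this case can be brought down to their pairwise rate of $O(n\log n)$. Their simulations suggested that the true rate is logarithmic. Later logarithmic guarantees for weak supervision cover pairwise models under spectral conditions (Varma et al., 2019; see Section 6).

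The difficulty is that the label is adjacent to every labeling function. Once it is summed out, the conditional law of one output depends on parameters throughout the model.

We propose an estimator that never fits the posterior of the label. It first learns how three *anchor* labeling functions respond to the label and to the other outputs. It then uses them to convert statistics of labeled data into statistics of unlabeled data, with a bias that is quadratic in the first-stage error. The first stage is nonconvex, and our main algorithmic contribution is to solve it in polynomial time without a warm start.

Our analysis gives the optimal rate $\kappa^{-2}\log(n/\delta)$ for the graph and the maximal dependencies, with no bound on degrees. All remaining dependencies are also recovered from $O(\log n)$ samples. The anchors may be only slightly better than random, and the other labeling functions may be useless or misleading. A second theorem keeps the conditions of Bach et al. and replaces their factor $d$ by a quantity bounded independently of $n$. Both theorems answer their question affirmatively.

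## 2 Background

A data point has a hidden label $Y\in\{\pm1\}$ and outputs $\Lambda\in\{-1,0,1\}^n$. We observe $m$ independent copies of $\Lambda$. The model is

$$p_\theta(x,y)\propto \exp H_\theta(x,y),\qquad H_\theta(x,y)=\theta_0y+\sum_{s=1}^M\theta_s\phi_s(x,y).\tag{1}$$

Each *candidate* $\phi_s$ is a known function with values in $[-1,1]$. It depends only on $y$ and on the outputs in a nonempty *scope* $I_s\subseteq[n]$. The examples in Bach et al. are accuracy $yx_j$, correlation $\mathbf 1\{x_j=x_l\}$, and conjunction $\mathbf 1\{x_j=x_l=y\}$. The prior weight $\theta_0$, which is zero in their model, is not part of the structure.

Throughout, the data follow $p_{\theta^*}$ and the *structure* is $S^*=\{s\ge1:\theta^*_s\ne0\}$. We assume $|\theta^*_s|\ge\kappa$ on $S^*$ for a known $\kappa\in(0,1]$. The *dependency graph* joins two labeling functions if they lie in the scope of some $s\in S^*$. For any candidate $s$, let

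$$D_s=|\{t\in S^*: I_t\supsetneq I_s\}|.$$

A true dependency is *maximal* if $D_s=0$.

We now recall the theorem that we improve. Let $\Phi_j$ list the candidates that involve output $j$ or the label, and let $d=\max_j|\Phi_j|$. Suppose that on a known convex set $\Theta\ni\theta^*$,

$$\operatorname{avg}\big[\operatorname{Cov}_\theta(\Phi_j\mid\Lambda_{\setminus j})-\operatorname{Cov}_\theta(\Phi_j\mid\Lambda)\big]\succeq cI\qquad\text{for all }\theta\in\Theta,\ j\in[n].\tag{2}$$

Theorem 1 of Bach et al. states that $S^*$ is then recovered with probability $1-\delta$ when

$$m\ge\frac{32\,d}{c^2\kappa^2}\log\frac{2nd}{\delta}.\tag{3}$$

They display (2) as a sum over the sample. Their proof uses the sample average and, implicitly, the convexity of $\Theta$. We consider both this *sample version* and the *population version*, in which the average is an expectation under $p_{\theta^*}$. The sample version can hold only if $m\ge d/5$, since each first covariance has rank at most five. The population version is therefore the relevant one at logarithmic sample sizes.

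## 3 Structure Learning with Three Anchors

Let labeling functions $1,2,3$ be the anchors, and write $Z=(\Lambda_4,\dots,\Lambda_n)$. The conditions in Section 4 make the anchors independent given $(Z,Y)$, and each better than random by a margin $\gamma$.

### 3.1 Learning Objective

**Comparing channels.** A *channel* $q=(q_i^y)$ consists of six probability vectors on $\{-1,0,1\}$, one for each anchor $i$ and label $y$. Write $q^y=(q_1^y,q_2^y,q_3^y)\in\mathbb R^9$, and let $\|\cdot\|$ be the Euclidean norm. For $u\in\mathbb R^{\{-1,0,1\}}$, put $\mu(u)=u(1)-u(-1)$. A channel is *oriented* if $y\mu(q_i^y)\ge\gamma/2$ for all $i,y$. The true channel $\pi(z)$ lists the laws of $\Lambda_i$ given $Z=z$ and $Y=y$.

Let $e(x_i)$ be the indicator vector of $x_i$. We compare two channels by

$$T(x;q,q')=\sum_{y=\pm1}\sum_{(i,j,l)}\Big(\|e(x_i)-q_i^y\|^2-\|e(x_i)-q_i'^{\,y}\|^2\Big)\big(x_j-\mu(q_j^{-y})\big)\big(x_l-\mu(q_l'^{\,-y})\big),\tag{4}$$

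where $(i,j,l)$ runs over the six orderings of the anchors. The first factor compares squared losses for class $y$. If either channel is the true one, the other two factors cancel the contribution of class $-y$ in expectation. We use $T$ to find oriented channels $\hat q(z)$ with small error

$$\mathcal E(\hat q)=\mathbb E\|\hat q^Y(Z)-\pi^Y(Z)\|^2 .$$

**Removing the label.** Given $\hat q$, and suppressing the argument $z$, define

$$t_i^y=\frac{x_i-\mu(\hat q_i^{-y})}{\mu(\hat q_i^y)-\mu(\hat q_i^{-y})},\qquad \operatorname{Maj}(t)=t_1t_2+t_1t_3+t_2t_3-2t_1t_2t_3 .$$

Let $F(x,y)$ be any statistic of labeled data. Let $F_0^y(z)$ be its mean when the anchors are drawn independently from $\hat q^y(z)$. Let $F_i^y(x_i,z)$ be the same mean with anchor $i$ held at $x_i$, minus $F_0^y(z)$. The *unlabeled version* of $F$ is

$$\widetilde F(x)=\sum_{y=\pm1}\Big[F_0^y\operatorname{Maj}(t^y)+\sum_{i=1}^3F_i^y\prod_{j\in\{1,2,3\}\setminus\{i\}}t_j^y\Big].\tag{5}$$

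**Isolating dependencies.** For a scope $I$, $v\in\{\pm1\}^I$ and $u\in\{-1,0,1\}^I$, set

$$\chi_v(u)=\prod_{j\in I}\big(\mathbf 1\{u_j=v_j\}-\mathbf 1\{u_j=0\}\big),\qquad \partial_{I,v}F(x,y)=\sum_u\chi_v(u)F(u,x_{\setminus I},y).$$

This mixed difference vanishes on any function that ignores a coordinate of $I$. Define vectors indexed by $(v,y)$:

$$a_I(v,y)=\mathbb E\big[\mathbf 1\{Y=y\}\,\partial_{I,v}H_{\theta^*}\big],\qquad b_{I,t}(v,y)=\mathbb E\big[\mathbf 1\{Y=y\}\,\partial_{I,v}\phi_t\big].$$

They satisfy the triangular system

$$a_I=\sum_{t:\,I_t\supseteq I}\theta^*_t\,b_{I,t}.\tag{6}$$

Each entry of $b_{I,t}$ is the mean of a known statistic. To estimate $a_I$, let $P_I$ be the true law of $\Lambda_I$ given $(\Lambda_{\setminus I},Y)$, and let $\hat P_I$ be a pilot estimate of it. We use

$$A_{I,v,y}(x,y')=\mathbf 1\{y'=y\}\bigg[\sum_u\chi_v(u)\log\hat P_I(u\mid x_{\setminus I},y)+\frac{\chi_v(x_I)}{\hat P_I(x_I\mid x_{\setminus I},y)}\bigg].\tag{7}$$

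The last term cancels the first-order error of the pilot.

### 3.2 Implementation

Let $k$ bound the scope sizes, and let $W$ bound the total weight at each labeling function. For weights $w$ on the candidates whose scopes meet $I$, let $P_{I,w}$ be the resulting conditional law of $\Lambda_I$. Its log loss has gradient

$$G_{I,w}(x,y)=\mathbb E_{P_{I,w}}[\phi\mid x_{\setminus I},y]-\phi(x,y),$$

where $\phi$ is the vector of these candidates.

**Algorithm 1: Structure Learning with Anchors**

*Input:* the observations, the candidates, the anchors, and $W,\gamma,\kappa$. Split the data into three batches of size $N=\lfloor m/3\rfloor$.

1. On batch 1, compute $\hat q$ by the routine in the proof of Lemma 3.
2. For each scope $I$, run mirror descent (Lemma 1) on batch 2 over $\|w\|_1\le kW$, with gradients $\widetilde G_{I,w}$. Let $\hat P_I$ be the average of $P_{I,w}$ over the iterates.
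3. On batch 3, average the unlabeled versions of (7) and of the statistics defining $b_{I,t}$. Call the results $\hat a_I$ and $\hat b_{I,t}$.
4. Visit the scopes in decreasing order of size. At scope $I$, let $(\bar\theta_s)_{I_s=I}$ minimize
$$\Big\|\hat a_I-\sum_{t:\,I_t\supsetneq I}\hat\theta_t\hat b_{I,t}-\sum_{s:\,I_s=I}u_s\hat b_{I,s}\Big\|_\infty\quad\text{over }\|u\|_1\le W.$$
Set $\hat\theta_s=\bar\theta_s\mathbf 1\{|\bar\theta_s|>\kappa/2\}$.

*Return* $\{s:\hat\theta_s\ne0\}$.

Step 1 approximates $T$ by a polynomial and runs mirror descent on tensor powers of the anchors' parameters. The approximation error is proportional to the current estimation error. A polynomial of fixed degree therefore suffices however small $\kappa$ is.

## 4 Analysis

We use three conditions, with $W\ge1$ and $\beta,\rho,\gamma\in(0,1]$. The first says that weights are locally bounded and that both classes occur:

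$$\sum_{s:\,j\in I_s}|\theta_s^*|\le W\ \text{ for all }j,\qquad \Pr(Y=y)\ge\beta\ \text{ for both }y.\tag{8}$$

The total weight at the label is unrestricted.

The second says that candidates with a common scope are not redundant. Every scope $I$ has size at most $k$ and satisfies

$$\max_{v,y}\Big|\sum_{s:\,I_s=I}u_s\,\partial_{I,v}\phi_s(y)\Big|\ge\rho\|u\|_\infty\quad\text{for all }u.\tag{9}$$

These differences do not depend on $x$. Condition (9) concerns only the list of candidates and can be checked in advance.

The third defines the anchors. No true scope contains two of $1,2,3$, and

$$y\,\mathbb E[\Lambda_i\mid\Lambda_{\setminus i}=x_{\setminus i},\,Y=y]\ge\gamma\qquad\text{for } i\in\{1,2,3\}\text{ and all }x,y.\tag{10}$$

We refer to both requirements as (10). The anchors may have unknown dependencies, of any order up to $k$, with the other labeling functions.

**Theorem 1.** *Assume (8), (9) and (10). There is a constant $C=C(k,W,\gamma,\beta,\rho)$ such that, with probability at least $1-\delta$, Algorithm 1 correctly decides whether $s\in S^*$ simultaneously for all candidates $s$ with*

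$$m\ge C\,\frac{(1+D_s)^2}{\kappa^2}\log\frac n\delta.\tag{11}$$

*In particular:*

*(a) $C\kappa^{-2}\log(n/\delta)$ samples recover the dependency graph and the set of maximal dependencies.*

*(b) $C(1+\max_sD_s)^2\kappa^{-2}\log(n/\delta)$ samples recover $S^*$ exactly.*

*The number of arithmetic operations is polynomial in $n$, $M$ and $m$, with an exponent that depends only on $W$ and $\gamma$.*

Since $D_s\le W/\kappa$, the bound in (b) is always logarithmic in $n$ for fixed $\kappa$. If running time is ignored, step 1 can be replaced by a minimax estimator, for which $C=e^{O(k^2+kW)}\gamma^{-10}(\beta\rho)^{-2k}$.

The conditions simplify for the dependency types of Bach et al. Also, the anchors need not be named when they are plentiful.

**Corollary 1.** *(a) Let $\theta_0=0$, and let the candidates be all accuracy, correlation and conjunction dependencies, with total weight at most $W$ at each labeling function. Suppose three named labeling functions are pairwise nonadjacent. Suppose that, for each of them, twice its accuracy weight exceeds the sum of its other absolute weights by at least $g>0$. Then $C(W,g)\kappa^{-2}\log(n/\delta)$ samples recover all correlations and conjunctions with probability at least $1-\delta$.*

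*(b) Assume (8) and (9), and suppose more than half of all triples satisfy (10). Then the guarantees of Theorem 1 can be attained without knowing which triples these are.*

In the simulations of Bach et al., accuracy weights are $1$ and correlation weights are $1/4$. Any labeling function with at most seven correlations then satisfies the weight inequality in (a).

Our second theorem uses only the original conditions and allows dependencies of any order.

**Theorem 2.** *Let $\theta_0=0$ and assume either version of (2). Then each $\Phi_j$ contains at most $4/(c\kappa^2)$ true dependencies. Let the integer $r\ge1$ be any known bound on this number, for example $r=\min\{d,\lceil4/(c\kappa^2)\rceil\}$. For an absolute constant $C$,*

$$m\ge\frac{C\,r}{c^2\kappa^2}\log\frac{2nd}{\delta}$$

*samples suffice to recover $S^*$ with probability at least $1-\delta$.*

Up to the absolute constant, this is never worse than (3). For fixed $c$ and $\kappa$, it replaces $d\log(nd)$ by $\log(nd)$. The estimator is $\ell_1$-regularized marginal pseudolikelihood in the sample version, and restarted mirror descent on the same loss in the population version.

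## 5 Limits of Recovery

The next proposition shows that the rate in Theorem 1(a) is optimal and that some knowledge of anchors is needed. It also shows why removing (2) matters.

**Proposition 1.**

*(a) Let $n\ge7$ and $\delta\le1/8$. Over models satisfying (8)–(10) with $k=W=2$ and $\gamma=\beta=\rho=1/2$, graph recovery with probability $1-\delta$ requires $\Omega(\kappa^{-2}\log(n/\delta))$ samples, even if labels are observed.*

*(b) With two named anchors in place of three, the law of $\Lambda$ need not determine the graph.*

*(c) For any $r\ge3$, the same is true if $r$ anchors exist but are not named.*

*(d) If all accuracy weights are $1$ and all other weights are $0$, the population version of (2) forces $c\le4e^{-(n-1)/8}$.*

By (d), the curvature-based bounds are exponential in $n$ already for the conditionally independent model. Theorem 1 needs $O(\log n)$ samples for that model.

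## 6 Related Work

The closest work is Bach et al. (2017), whose model and question we adopt. Varma et al. (2019) improved the pairwise rate using robust PCA. For maximum degree $\Delta$, they obtain $O(\Delta^2n^\tau)$ samples with $\tau<1$, or $O(\Delta^2\log n)$ samples, under corresponding bounds on the effective rank of the covariance. They also assume a clustered graph and irrepresentability. Anandkumar et al. (2012) recover the union graph of a mixture of graphical models from logarithmically many samples by rank tests. Their guarantee assumes a singular value gap, and its costs are exponential in the size of vertex separators. Neither graph guarantee needs named anchors, so their assumptions and ours are not nested. Theorem 1 requires no spectral or separator condition, and it identifies individual higher-order factors.

Fully observed models with bounded local weight can be learned from $O(\kappa^{-4}\log n)$ samples (Klivans and Meka, 2017; Wu et al., 2019; Vuffray et al., 2020). Our pilot step follows this approach. The correction (7) is a one-step estimator of the kind used in debiased machine learning (Chernozhukov et al., 2018). Proposition 1(a) is the standard single-edge argument (Santhanam and Wainwright, 2012).

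Identification from three conditionally independent views is classical (see Allman et al., 2009), and Fu et al. (2020) use it for weak supervision with a known graph. Egami and Shin (2026) use three or more imperfect measurements to debias inference about a hidden label; see also Zhou and Tchetgen Tchetgen (2024). Formula (5) is a version of that idea for statistics that may depend on the measurements themselves. Such corrections need an accurate first stage, which Lemma 3 supplies in high dimension.

That lemma combines antisymmetric comparisons (Baraud et al., 2017; Dudík et al., 2015), polynomial lifting (Shalev-Shwartz et al., 2011), and the constraint reduction of Cutkosky and Orabona (2018). Theorem 2 rests on the observation that curvature forces sparsity. The rest of its proof uses the lasso argument of Negahban et al. (2012) and restarts as in Agarwal et al. (2012).

## 7 Conclusion and Future Directions

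With three weak anchors, hiding the label costs only a constant factor in the samples needed to learn the dependency graph, for dependencies of any fixed order. Our results are theoretical, and the exponent in the running time is large. Can it be made independent of $W$ and $\gamma$? We also do not know whether the factor $(1+D_s)^2$ in Theorem 1 or the factor $r$ in Theorem 2 is tight.

## A Proofs

Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

### A.1 Outline and Lemma Statements

#### A.1.1 Outline of Theorem 1 Proof

Lemma 1 is the optimization tool. Lemma 2 shows that the true channel wins every comparison by a quadratic margin, and that this margin survives approximation. Lemmas 3 and 5 give pilot estimates with *squared* error of order $\sqrt{\log n/m}$. By Lemmas 4 and 6, only these squared errors enter the bias of $\hat a_I$ and $\hat b_{I,t}$. We then solve (6) by back substitution.

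#### A.1.2 Lemma Statements

Lemmas 3–6 assume (8)–(10).

**Lemma 1.** *Let $\mathcal K$ be a closed convex subset of an $\ell_1$ ball of radius $R$ in $\mathbb R^p$, and fix $w^*\in\mathcal K$. In round $t$, entropic mirror descent chooses $w_t\in\mathcal K$ and receives a random $g_t$ with $\|g_t\|_\infty\le G$. Let $\mathbb E_t$ be expectation given the earlier rounds. With probability at least $1-\delta$,*

$$\frac1N\sum_{t=1}^N\langle\mathbb E_tg_t,\,w_t-w^*\rangle\le5RG\sqrt{\frac{\log(2p/\delta)}N}.$$

**Lemma 2.** *Fix a label $y$ and oriented channels $\pi,q,q'$. Let $\bar T$ denote the mean of $T$ when the anchors are drawn independently from $\pi^y$. Then:*

*(a) $T(x;q,q')=-T(x;q',q)$.*

*(b) $\bar T(q,\pi)\ge2\gamma^2\|q^y-\pi^y\|^2$.*

*(c) Let $\eta\le1$, and let $q''$ be any array of six vectors with $\|q''^{\,y'}-q'^{\,y'}\|\le\eta\|q'^{\,y'}-q^{y'}\|$ for both labels $y'$. For an absolute constant $C_0\ge1$,*

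$$|\bar T(q,q'')-\bar T(q,q')|\le C_0\eta\big(\|q^y-\pi^y\|^2+\|q'^{\,y}-\pi^y\|^2\big).$$

**Lemma 3.** *From $N\ge2/\gamma$ samples one can construct $\hat q$, oriented at every $z$, such that with probability at least $1-\delta$,*

$$\mathcal E(\hat q)\le C_1\sqrt{\log(2M/\delta)/N},\qquad C_1=C_1(W,\gamma)\ge1.$$

*Constructing and evaluating $\hat q$ take $(MN)^{O_{W,\gamma}(1)}$ operations. Without this time bound, $C_1=O(W\gamma^{-2})$ is attainable.*

**Lemma 4.** *If $\hat q$ is oriented everywhere and $|F|\le1$, then $|\widetilde F|=O(\gamma^{-3})$ and*

$$|\mathbb E\widetilde F(\Lambda)-\mathbb EF(\Lambda,Y)|=O\big(\gamma^{-3}\mathcal E(\hat q)\big).$$

**Lemma 5.** *All probabilities assigned by $\hat P_I$ are at least $p_0=3^{-k}e^{-2kW}$. Given $\hat q$, with probability at least $1-\delta$, every scope satisfies*

$$\mathbb E\,\mathrm{KL}(\hat P_I\,\|\,P_I)=O(kW\gamma^{-3})\Big(\mathcal E(\hat q)+\sqrt{\log(2M/\delta)/N}\Big),$$

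*where the expectation is over $(\Lambda_{\setminus I},Y)$.*

**Lemma 6.** *We have $|A_{I,v,y}|\le2^{k+1}/p_0$ and*

$$|\mathbb EA_{I,v,y}-a_I(v,y)|\le p_0^{-1}\,\mathbb E\,\mathrm{KL}(\hat P_I\,\|\,P_I).$$

### A.2 Proof of Theorem 1

By (9), each scope carries at most $2^{k+1}$ candidates, so $M\le2^{k+1}n^k$. Apply Lemmas 3 and 5 with failure probability $\delta/3$ each, and condition on the first two batches.

Step 3 computes $2^{O(k)}M$ averages of independent terms, each term bounded by $e^{O(kW)}\gamma^{-3}$. Lemmas 4 and 6 bound their biases. By Hoeffding's inequality and a union bound, with overall probability at least $1-\delta$, every entry of $\hat a_I-a_I$ and $\hat b_{I,t}-b_{I,t}$ has magnitude at most

$$\varepsilon=e^{O(kW)}\gamma^{-3}C_1\sqrt{\log(n/\delta)/m}.$$

Work on this event. If any candidate satisfies (11) and $C$ is large, then $N\ge2/\gamma$ and $\varepsilon\le1$.

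Fix a scope $I$. The weights in (6) have $\ell_1$ norm at most $W$, and $\|b_{I,t}\|_\infty\le2^k$. The true weights on $I$ are therefore feasible in step 4, with objective value at most

$$V=(1+W)\varepsilon+(2^k+1)\sum_{t:\,I_t\supsetneq I}|\hat\theta_t-\theta_t^*|.$$

The minimizer has value at most $V$ as well. Subtracting the two residuals and replacing $\hat b$ by $b$ gives

$$\Big\|\sum_{s:\,I_s=I}(\bar\theta_s-\theta^*_s)b_{I,s}\Big\|_\infty\le2V+2W\varepsilon.$$

When $I_s=I$, we have $b_{I,s}(v,y)=\Pr(Y=y)\,\partial_{I,v}\phi_s(y)$. Thus (8) and (9) imply

$$|\bar\theta_s-\theta_s^*|\le L\Big(\varepsilon+\sum_{t:\,I_t\supsetneq I_s}|\hat\theta_t-\theta_t^*|\Big),\qquad L=\frac{2^{k+2}W}{\beta\rho}.\tag{12}$$

Define $Q_s=1+\sum_{t\in S^*:\,I_t\supsetneq I_s}Q_t$. This counts the chains of true dependencies with strictly increasing scopes above $I_s$, including the empty chain. A nonempty chain has $D_s$ possible top elements. Its other elements, fewer than $k$ in number, come from the at most $2^{2k+1}$ candidates inside the top scope. Hence $Q_s\le2^{O(k^2)}(1+D_s)$.

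Choose $C=L^{2k}e^{O(k^2+kW)}\gamma^{-6}C_1^2$ so that (11) implies $\varepsilon L^kQ_s<\kappa/2$. We claim that every $s$ satisfying (11) obeys

$$|\bar\theta_s-\theta_s^*|\le\varepsilon L^{k+1-|I_s|}Q_s<\kappa/2.$$

Use downward induction on $|I_s|$. If $I_t\supsetneq I_s$, then $D_t\le D_s$, so the claim applies to $t$. Thresholding gives $\hat\theta_t=0$ for $t\notin S^*$ and $\hat\theta_t=\bar\theta_t$ for $t\in S^*$. Only true dependencies therefore contribute to (12), and the recursion for $Q_s$ proves the claim.

Every candidate satisfying (11) is thus decided correctly, which gives (b). At the sample size in (a), an error can occur only at a candidate whose scope lies strictly inside that of a maximal true dependency. That dependency is selected, so the error changes neither the graph nor the maximal elements of the output.

The explicit constant follows by taking $C_1=O(W\gamma^{-2})$. For the running time, each evaluation of (5) uses one evaluation of $\hat q$ and a bounded number of evaluations of $F$. Steps 2 and 3 make polynomially many such evaluations. Step 4 solves linear programs whose size depends only on $k$. ∎

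### A.3 Proof of Corollary 1

(a) All candidates are invariant under $(x,y)\mapsto(-x,-y)$, so $\beta=1/2$. The mixed difference of an accuracy candidate is $yv$. On a pair, a combination with correlation weight $u_1$ and conjunction weight $u_2$ has mixed differences $u_1$, $2u_1$ and $2u_1+u_2$. Hence (9) holds with $\rho=1/2$.

In every context, an anchor's log odds of voting $y$ rather than $-y$ are at least $g$. It votes $y$ with probability at least $e^{-2W}/3$. So (10) holds with $\gamma=e^{-2W}(1-e^{-g})/3$. Every pair candidate has $D_s=0$, and Theorem 1 applies.

(b) Run Algorithm 1 on every triple, and decide each candidate by majority vote. Apply Theorem 1 to each valid triple with failure probability $\delta/n^3$. This multiplies $C$ by at most four. ∎

### A.4 Proof of Theorem 2

Fix $j$, and let $\ell(\theta;x)=-\log p_\theta(x_j\mid x_{\setminus j})$. This loss depends only on the coordinates in $\Phi_j$. We restrict all vectors to them and replace $\Theta$ by the closure of its projection. The gradient is $\mathbb E_\theta[\Phi_j\mid x_{\setminus j}]-\mathbb E_\theta[\Phi_j\mid x]$. Its entries lie in $[-2,2]$, and it has mean zero at $\theta^*$. The Hessian is the matrix inside (2).

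**Sparsity.** Given $\Lambda_{\setminus j}$, the pair $(\Lambda_j,Y)$ takes six values. Their probabilities $p_1,\dots,p_6$ are proportional to $\exp\langle\theta^*,\Phi_j\rangle$. Therefore

$$\operatorname{Var}_{\theta^*}\big(\langle\theta^*,\Phi_j\rangle\mid\Lambda_{\setminus j}\big)\le\sum_{i=1}^6p_i\log^2p_i\le24/e^2<4.$$

Evaluate (2) at $\theta^*$ in the direction $\theta^*$. Either version gives $c\|\theta^*\|^2\le4$, so at most $4/(c\kappa^2)$ coordinates are nonzero.

**Sample version.** Let $\varepsilon=\sqrt{8\log(2nd/\delta)/m}$. By Hoeffding's inequality, with probability at least $1-\delta$, the average gradient at $\theta^*$ has sup norm at most $\varepsilon$ for every $j$. Minimize the average loss plus $\varepsilon\|\theta\|_1$ over $\Theta$, and let $h$ be the error of the minimizer. Strong convexity gives

$$\tfrac c2\|h\|^2\le\varepsilon\big(\|h\|_1+\|\theta^*\|_1-\|\theta^*+h\|_1\big)\le2\varepsilon\sqrt r\,\|h\|.$$

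Thus $\|h\|<\kappa/2$ once $m>512\,r\log(2nd/\delta)/(c^2\kappa^2)$. Thresholding at $\kappa/2$ recovers the support.

**Population version.** Let $J\ge1$ be the least integer with $2^J\kappa\ge2/\sqrt c$. Put $R_i=2^i\kappa\sqrt r$ and $\delta_i=2^{-i}\delta/n$. We run stages $i=J,\dots,1$, maintaining a center $u_i$ with $\|u_i-\theta^*\|_1\le R_i$. The choice $u_J=0$ is valid because $\|\theta^*\|_1\le2\sqrt{r/c}$.

At stage $i$, apply Lemma 1 on $\Theta\cap\{\theta:\|\theta-u_i\|_1\le R_i\}$, using loss gradients at

$$N_i=\big\lceil360^2r^2\log(2d/\delta_i)/(c^2R_i^2)\big\rceil$$

fresh samples. By (2), $\langle\mathbb E\nabla\ell(\theta),\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2$. With probability at least $1-\delta_i$, the average iterate $\bar\theta$ therefore satisfies $\|\bar\theta-\theta^*\|\le R_i/(6\sqrt r)$.

Let $u_{i-1}$ keep the $r$ coordinates of $\bar\theta$ that are largest in magnitude. It is at least as close to $\bar\theta$ as $\theta^*$ is, so

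$$\|u_{i-1}-\theta^*\|_1\le2\sqrt{2r}\,\|\bar\theta-\theta^*\|\le R_i/2.$$

After stage 1, $\|\bar\theta-\theta^*\|\le\kappa/3$, and thresholding recovers the support. The failure probabilities over all $i$ and $j$ sum to at most $\delta$, and all $j$ can share the same data.

Finally, (2) implies $c\le1$, and $J=O(1+\log(1/(c\kappa^2)))$. Summing over the stages gives $\sum_iN_i=O(r\log(2nd/\delta)/(c^2\kappa^2))$. ∎

### A.5 Proof of Proposition 1

A labeling function with accuracy weight $1$ and no other dependency has margin $(e-e^{-1})/(e+1+e^{-1})>1/2$.

(a) Let $P_0$ have all accuracy weights $1$ and no other dependency. For each pair $f\subseteq\{4,\dots,n\}$, let $P_f$ add a correlation of weight $\kappa$ on $f$. These models satisfy the stated conditions. An indicator has variance at most $1/4$, so the labeled laws obey $\mathrm{KL}(P_f\|P_0)\le\kappa^2/8$. Fano's inequality and the Bretagnolle–Huber inequality give, respectively,

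$$m\kappa^2/8\ge(1-\delta)\log\tbinom{n-3}2-\log2,\qquad m\kappa^2/8\ge\log\tfrac1{4\delta}.$$

Together these prove the claim.

(b) Use the candidates $\mathbf 1\{x_I=v,\,y=y'\}$ with $1\le|I|\le2$ and $v\in\{\pm1\}^I$. They satisfy (9) with $\rho=1$. Together with functions of $y$, they span all functions of the label and two outputs.

Let $Y$ and $\Lambda_3$ be independent and uniform. Given them, draw $\Lambda_1,\Lambda_2$ independently with probabilities $(1+\alpha_iyx_i)/3$. The observed law is $(1+\alpha_1\alpha_2x_1x_2)/27$.

In one model, take $\alpha=(1/2,1/2)$. In the other, take this value when $x_3=0$, and $\alpha=(3/4,1/3)$ otherwise. Labeling functions $1,2$ are anchors in both, and the observed laws agree. The first graph is empty, while the second has edges $\{1,3\}$ and $\{2,3\}$.

(c) Take disjoint sets $B,B'$ of $r$ outputs each, and one further output $x_n$. Put $f=1-2x_n^2\in\{\pm1\}$. Use the candidates $yx_j$ and $yfx_j$ for $j<n$, and let

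$$H(x,y)=y\sum_{j\in B}x_j+yf\sum_{j\in B'}x_j,\qquad H'(x,y)=H(x,fy).$$

Both models satisfy (8) and (9), and summing over $y$ gives the same observed law. The first has anchors $B$, and its graph joins $n$ to $B'$. The second has anchors $B'$, and its graph joins $n$ to $B$.

(d) Consider the diagonal entry of (2), at $\theta^*$, for the accuracy of some $l\ne j$. It is at most $\mathbb E\operatorname{Var}(Y\mid\Lambda_{\setminus j})$. This is at most four times the error probability of the majority vote of $\Lambda_{\setminus j}$. Hoeffding's inequality bounds that probability by $e^{-(n-1)/8}$. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** Represent points of the ball as convex combinations of its $2p$ vertices. The representations of points of $\mathcal K$ form a closed convex subset of the simplex. On this set, use mirror descent in its follow-the-regularized-leader form with the entropy regularizer. With step size $\eta$, its regret is at most $\log(2p)/\eta+\eta NR^2G^2$ (Shalev-Shwartz, 2012, Theorem 2.11). The best $\eta$ gives $2RG\sqrt{N\log(2p)}$.

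Each $\langle g_t,w_t-w^*\rangle$ lies in $[-2RG,2RG]$. By the Azuma–Hoeffding inequality, passing to conditional expectations adds at most $2RG\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$. ∎

**Proof of Lemma 2.** For (a), exchange $q$ with $q'$ and $j$ with $l$ in (4). For the other parts, independence gives

$$\begin{aligned}\bar T(q,q')=\sum_{(i,j,l)}\Big[&\big(\|\pi_i^y-q_i^y\|^2-\|\pi_i^y-q_i'^{\,y}\|^2\big)\,\mu(\pi_j^y-q_j^{-y})\,\mu(\pi_l^y-q_l'^{\,-y})\\
+\;&\big(\|\pi_i^y-q_i^{-y}\|^2-\|\pi_i^y-q_i'^{\,-y}\|^2\big)\,\mu(\pi_j^y-q_j^y)\,\mu(\pi_l^y-q_l'^{\,y})\Big].\end{aligned}$$

This identity holds for arbitrary real arrays $q,q'$.

If $q'=\pi$, the second line vanishes. In the first line, both $\mu$ factors have sign $y$ and magnitude at least $\gamma$. Each $i$ occurs in two orderings, which proves (b).

For (c), put $\Delta=\|q^y-\pi^y\|+\|q'^{\,y}-\pi^y\|$. Each of the twelve terms is a product $UV$. Here $U$ is a fixed homogeneous quadratic form in $(q^y-\pi^y,\,q'^{\,y}-\pi^y)$, and $V$ is a fixed polynomial in $(\pi^y,q^{-y},q'^{\,-y})$.

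Replacing $q'$ by $q''$ moves its $y$ part by at most $\eta\Delta$ and its $-y$ part by $O(\eta)$. So $U$ stays $O(\Delta^2)$ and changes by $O(\eta\Delta^2)$, while $V$ stays $O(1)$ and changes by $O(\eta)$. Each product changes by $O(\eta\Delta^2)$. ∎

**Proof of Lemma 3.** Let $\sigma:\mathbb R^2\to\mathbb R^3$ map the log odds of the votes $\pm1$ against abstention to the corresponding probability vector. We apply $\sigma$ blockwise to $\mathbb R^{12}$. Let $\theta^\circ$ be the restriction of $\theta^*$ to candidates whose scopes contain exactly one anchor. By (8) and (10),

$$\pi(z)=\sigma(\xi^*(z)),\qquad \xi^*(z)=B(z)\theta^\circ\in\Xi:=[-2W,2W]^{12},\qquad\|\theta^\circ\|_1\le3W.$$

The matrix $B(z)$ is known. Its entries are differences of candidate values, so they lie in $[-2,2]$.

*Polynomial approximation.* On $[-2W,2W]^2$, all entries of $\sigma$ are at least $e^{-4W}/3$. The inverse of $\sigma$ takes logarithms of ratios. Hence $\|\sigma(\xi)-\sigma(\xi')\|\ge\alpha\|\xi-\xi'\|$ on this square, for some $\alpha=\alpha(W)>0$.

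Put $\eta=\gamma^2/(3C_0)$. Polynomials are dense in the $C^1$ norm on a square. We can therefore fix a polynomial map $\sigma_0$ such that $\sigma_0-\sigma$ is $\eta\alpha$-Lipschitz there. For $\xi,\xi'\in\Xi$, define

$$T_0(x;\xi,\xi')=T\big(x;\ \sigma(\xi),\ \sigma(\xi)+\sigma_0(\xi')-\sigma_0(\xi)\big).$$

The last argument differs from $\sigma(\xi')$ by $(\sigma_0-\sigma)(\xi')-(\sigma_0-\sigma)(\xi)$. It thus satisfies the requirement on $q''$ in Lemma 2(c), with $q=\sigma(\xi)$ and $q'=\sigma(\xi')$.

The function $T_0$ is a polynomial in $\xi'$ of degree at most $K=3\deg\sigma_0$. Write

$$T_0(x;\xi,\xi')=\langle\tau(x;\xi),\psi(\xi')\rangle,$$

where $\psi$ lists the monomials of degree at most $K$. Let $G$ bound $\|\tau\|_\infty$ over all $x$ and $\xi\in\Xi$. Both $K$ and $G$ depend only on $W$ and $\gamma$.

Expanding the monomials gives $\psi(\xi^*(z))=\Gamma(z)w^*$, where

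$$w^*=\big(1,\theta^\circ,\dots,(\theta^\circ)^{\otimes K}\big).$$

The matrix $\Gamma(z)$ is known and has entries bounded by $2^K$. The vector $w^*$ has dimension at most $(1+M)^K$ and $\ell_1$ norm at most $R=(1+3W)^K$.

*Discretization.* Let $\mathcal N$ consist of the points $\xi\in\Xi\cap N^{-1}\mathbb Z^{12}$ for which $\sigma(\xi)$ is oriented. Round $\xi^*(z)$ toward zero onto this lattice. Each mean $\mu$ changes by at most $1/N\le\gamma/2$, because its derivative along the segment is a covariance of variables bounded by $1$ and $1/N$. So $\xi^*(z)$ is within sup distance $1/N$ of $\mathcal N$.

*The routine.* Run Lemma 1 on the ball $\|w\|_1\le R$. Given $w_t$ and a context $z$, put $v=\Gamma(z)w_t$. Choose a distribution $\nu=\nu_t(z)$ on $\mathcal N$ that minimizes $\|v-\mathbb E_\nu\psi\|_1$, with a fixed rule for ties. Call the minimum $\omega$. Linear programming duality supplies a vector $h$ with

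$$\|h\|_\infty\le1,\qquad\langle h,v-\psi(\xi)\rangle\ge\omega\quad\text{for all }\xi\in\mathcal N.$$

On the $t$-th sample $x$, whose context is $z$, use the gradient

$$g_t=\Gamma(z)^\top(Gh-\bar\tau),\qquad\bar\tau=\mathbb E_{\xi\sim\nu}\tau(x;\xi).$$

Its sup norm is $O_{W,\gamma}(1)$. After $N$ rounds, output

$$\hat q(z)=\frac1N\sum_{t=1}^N\mathbb E_{\xi\sim\nu_t(z)}\sigma(\xi).$$

This is an average of oriented channels, so it is oriented.

*The error.* With $\xi,\xi'$ drawn independently from $\nu$,

$$\begin{aligned}\langle g_t,w_t-w^*\rangle&=G\langle h,v-\psi(\xi^*)\rangle-\langle\bar\tau,v-\mathbb E_\nu\psi\rangle+\langle\bar\tau,\psi(\xi^*)-\mathbb E_\nu\psi\rangle\\
&\ge\mathbb E_\xi T_0(x;\xi,\xi^*)-\mathbb E_{\xi,\xi'}T_0(x;\xi,\xi')-O_{W,\gamma}(1/N).\end{aligned}\tag{13}$$

Indeed, the first term is at least $G\omega-O_{W,\gamma}(1/N)$, and the second has magnitude at most $G\omega$.

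Condition on the earlier rounds, on $Z=z$ and on $Y=y$. Then $\nu$ is fixed, and the anchors are independent with laws $\pi^y(z)$. Put

$$e_t(z,y)=\mathbb E_{\xi\sim\nu}\|\sigma(\xi)^y-\pi^y(z)\|^2.$$

By Lemma 2(b) and (c), the first term on the last line of (13) has mean at least $(2\gamma^2-C_0\eta)e_t$. By antisymmetry, $\mathbb E_{\xi,\xi'}T(x;\sigma(\xi),\sigma(\xi'))=0$. Lemma 2(c) then bounds the mean of $\mathbb E_{\xi,\xi'}T_0(x;\xi,\xi')$ by $2C_0\eta e_t$. Since $3C_0\eta=\gamma^2$,

$$\langle\mathbb E_tg_t,w_t-w^*\rangle\ge\gamma^2\,\mathbb E_t\,e_t(Z,Y)-O_{W,\gamma}(1/N).$$

Jensen's inequality gives $\mathcal E(\hat q)\le N^{-1}\sum_t\mathbb E_te_t(Z,Y)$. The error bound now follows from Lemma 1.

Each linear program has $O_{W,\gamma}(N^{12})$ variables and $O_{W,\gamma}(1)$ equality constraints. Enumerating its bases therefore takes polynomial time. Evaluating $\hat q(z)$ requires $N$ such programs and the stored iterates. This proves the time bound.

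*The minimax variant.* Put $q_u(z)=\sigma(B(z)u)$. Let $\mathcal U$ be the compact set of $u$ such that $\|u\|_1\le3W$ and $q_u$ is oriented everywhere. Let $f(u,u')=\mathbb ET(\Lambda;q_u(Z),q_{u'}(Z))$, and let $\hat f$ be its sample average. Choose $\hat u\in\mathcal U$ to minimize $\max_{u'\in\mathcal U}\hat f(u,u')$, and put $\zeta=\sup_{\mathcal U^2}|\hat f-f|$. Lemma 2(a) and (b) give $f(\theta^\circ,u')\le0$ for all $u'\in\mathcal U$, and hence

$$2\gamma^2\mathcal E(q_{\hat u})\le f(\hat u,\theta^\circ)\le\max_{u'}\hat f(\theta^\circ,u')+\zeta\le2\zeta.$$

As a function of the 24 log odds, $T$ is bounded and Lipschitz with absolute constants. Each log odds ranges over a linear class with Rademacher complexity at most $6W\sqrt{2\log(2M)/N}$. By Maurer (2016), composing a vector-valued class with $L$-Lipschitz functions gives Rademacher complexity at most $\sqrt2L$ times the sum of the coordinate complexities. Symmetrization and McDiarmid's inequality yield $\zeta=O(W\sqrt{\log(2M/\delta)/N})$ with probability at least $1-\delta$. ∎

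**Proof of Lemma 4.** Orientation gives $|t_i^y|\le2/\gamma$, which proves the uniform bound.

Condition on $Z=z$ and $Y=y$, and put $\Delta=\|\hat q^y-\pi^y\|\le\sqrt6$. Since $t_i^y+t_i^{-y}=1$, we can write

$$\mathbb Et_i^y=1+\zeta_i,\qquad\mathbb Et_i^{-y}=-\zeta_i,\qquad|\zeta_i|\le\sqrt2\,\Delta/\gamma.$$

Also $f_i:=\mathbb EF_i^y=O(\Delta)$, because $F_i^y$ has mean zero under $\hat q_i^y$. Independence and the identity $\operatorname{Maj}(1-t)=1-\operatorname{Maj}(t)$ give

$$\begin{aligned}\mathbb E\widetilde F&=F_0^y+(F_0^{-y}-F_0^y)\operatorname{Maj}(-\zeta)+\sum_i\Big[f_i\prod_{j\ne i}(1+\zeta_j)+\mathbb E[F_i^{-y}]\prod_{j\ne i}\zeta_j\Big]\\
&=F_0^y+\sum_if_i+O(\gamma^{-3}\Delta^2).\end{aligned}$$

Expanding the product measure $\bigotimes_i\big(\hat q_i^y+(\pi_i^y-\hat q_i^y)\big)$ gives $\mathbb EF=F_0^y+\sum_if_i+O(\Delta^2)$. Subtract the two expressions and average over $(Z,Y)$. ∎

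**Proof of Lemma 5.** The exponent defining $P_{I,w}$ lies in $[-kW,kW]$, which gives the lower bound $p_0$. Let $w^*$ be the restriction of $\theta^*$ to candidates whose scopes meet $I$. Then $\|w^*\|_1\le kW$ and $P_{I,w^*}=P_I$. Normalizing constants cancel in the identity

$$\langle\mathbb EG_{I,w},w-w^*\rangle=\mathbb E\sum_u\big(P_{I,w}(u)-P_I(u)\big)\log\frac{P_{I,w}(u)}{P_I(u)}\ge\mathbb E\,\mathrm{KL}(P_{I,w}\,\|\,P_I).$$

By Lemma 4, replacing $G_{I,w}$ by $\widetilde G_{I,w}$ changes the left side by $O(kW\gamma^{-3}\mathcal E(\hat q))$. Moreover, $\|\widetilde G_{I,w}\|_\infty=O(\gamma^{-3})$. Apply Lemma 1 to each scope with failure probability $\delta/M$, and use the convexity of KL divergence. ∎

**Proof of Lemma 6.** The statistic is bounded by $2^k\log(1/p_0)+1/p_0\le2^{k+1}/p_0$.

Condition on $\Lambda_{\setminus I}$ and $Y=y$, and put $r_u=P_I(u)/\hat P_I(u)$. Because $\sum_u\chi_v(u)=0$, the conditional mean of (7) is

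$$\sum_u\chi_v(u)\big(\log\hat P_I(u)+r_u\big)=\partial_{I,v}H_{\theta^*}+\sum_u\chi_v(u)(r_u-1-\log r_u).$$

Each $r_u-1-\log r_u$ is nonnegative, and

$$\sum_u\hat P_I(u)(r_u-1-\log r_u)=\mathrm{KL}(\hat P_I\,\|\,P_I).$$

The remainder therefore has magnitude at most $p_0^{-1}\mathrm{KL}(\hat P_I\,\|\,P_I)$. Taking expectations completes the proof. ∎
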